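# A Cramér–Wold theorem for the density ratio model, with a sharp tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several nondegenerate distributions on $\mathbb R^p$, $p\ge2$, may satisfy the univariate density ratio model along every linear combination of their coordinates. We ask whether they must then satisfy the multivariate model. They must if the reference distribution has $\mathrm E\exp(c|X|^{3/2})<\infty$ for every $c>0$. The condition is sharp: for any given $c$ there is a two-sample counterexample with smooth positive densities for which this moment is finite. When all exponential moments are finite, we determine the general form of the moment generating functions of such pairs, and show that three or more distinct distributions must be normal. If all bivariate projections are used instead, the multivariate model follows without any moment condition. Consequences are drawn for the comparison of case and control regression functions.

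## 1. Introduction

This paper asks whether the multivariate density ratio model is determined by its univariate projections. A random vector is normal when all linear combinations of its coordinates are normal. The density ratio model extends the normal model with a common covariance matrix, so one may hope that it shares this property. The answer depends on the tails, and the dividing rate of decay is $\exp(-c|x|^{3/2})$.

Section 2 defines the joint and projected models. Section 3 describes the solutions of the projected model that have all exponential moments, gives the Cramér–Wold theorem, and shows that its tail condition is sharp. It also treats three or more samples and bivariate projections. Section 4 turns to regression, and Section 5 is a summary. Proofs are in the Appendix.

### 1.1. Motivation

Voulgaraki, Kedem and Graubard (2012), continuing Kedem et al. (2009), use a $p$-dimensional density ratio model to compare testicular cancer cases with controls. They fit it to height and weight, then add age, and read off the role of weight from the two estimated regression functions. They assess the fit by comparing multivariate distribution functions at selected points, and report that computation becomes difficult as variables are added.

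In one dimension the model is easy to fit and to test [Qin and Zhang (1997)]. One-dimensional summaries are also customary for such data. The logarithm of body mass index, for example, is a linear combination of log weight and log height. Suppose the univariate model is exactly right for every linear summary. Is the multivariate model then right, and does it describe the regression functions correctly?

### 1.2. Background and preliminaries

In the density ratio model each distribution is an exponential tilt of an unspecified reference distribution. It is the case-control form of logistic regression [Prentice and Pyke (1979)] and a semiparametric form of the one-way layout [Fokianos et al. (2001)].

A distribution is determined by its univariate projections [Cramér and Wold (1936)], and under moment conditions by a small part of them [Cuesta-Albertos, Fraiman and Ransford (2007)]. These uniqueness theorems do not settle our question, since the tilt in each direction is unknown. Membership in a class need not pass from the projections to the vector. It fails for infinite divisibility [Dwass and Teicher (1957)] and for stability [Marcus (1983)].

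Work on exponential tilts has dealt with the opposite passage, from a joint model to a marginal one. Examples are cuts in exponential families [Barndorff-Nielsen and Koudou (1995)], bridge distributions [Wang and Louis (2003)] and logistic regression with missing covariates [Reyero Lobo et al. (2024)]. We have not found the passage from projections to the joint model in the literature.

The closest mathematical precedents are two characterizations of elliptical symmetry. Eaton (1986) derives it from linearity of regressions. The false centre theorem says that, in dimension at least three, a convex body is an ellipsoid if all its plane sections through a point other than its centre are centrally symmetric [Aitchison, Petty and Rogers (1971), Larman (1974)]. Lemmas 1 and 2 below give an analogue for moment generating functions, with lines in place of planes. The proof of Theorem 5 is in the spirit of Rogers (1965). Our counterexample uses the saddlepoint method [Daniels (1954)] to show that an entire function is the transform of a positive density, a device familiar from Linnik and Ostrovskii (1977).

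## 2. Statistical formulation

Let $G_1,\dots,G_m$ be distributions on $\mathbb R^p$, with $m\ge2$ and $p\ge2$. Throughout, the reference distribution $G_m$ is not concentrated on a hyperplane. Lebesgue densities are not assumed. We write $z\cdot w=\sum_k z_kw_k$, without conjugation when the vectors are complex.

The *joint model* is

$$
\frac{dG_j}{dG_m}(x)=\exp(\alpha_j+\beta_j\cdot x),\qquad j=1,\dots,m-1. \tag{1}
$$

Let $G_j^u$ be the distribution of $u\cdot X$ when $X\sim G_j$. The *projected model* requires that, for every real $u\neq0$,

$$
\frac{dG_j^u}{dG_m^u}(t)=\exp\{a_j(u)+b_j(u)t\},\qquad j=1,\dots,m-1. \tag{2}
$$

Nothing is assumed about how the coefficients depend on $u$. Both models are preserved by nonsingular linear maps, and in both any $G_j$ can serve as the reference.

We use two tail conditions, of which the second implies the first:

- **(E)** $\int e^{w\cdot x}\,dG_m(x)<\infty$ for every $w\in\mathbb R^p$.
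- **(T)** $\int \exp(c|x|^{3/2})\,dG_m(x)<\infty$ for every $c>0$.

Bounded and sub-Gaussian vectors satisfy (T).

Let $M_j$ be the moment generating function of $G_j$. Under (E), model (2) is equivalent to

$$
M_j(su)=\frac{M_m\big((s+b_j(u))u\big)}{M_m\big(b_j(u)u\big)},\qquad s\in\mathbb C,\quad u\in\mathbb R^p\setminus\{0\}. \tag{3}
$$

In particular, (E) and (2) make every $M_j$ an entire function on $\mathbb C^p$.

## 3. From projections to the joint model

### 3.1. Structure of the projected model

We begin with one case group and one control group, and write $b=b_1$. In formulas with a double sign, the upper sign belongs to $j=1$ and the lower sign to $j=2$.

**Theorem 1.** *Let $m=2$ and $G_1\ne G_2$, and assume (E). The projected model holds if and only if*

$$
M_j(w)=\Psi\big(q_j(w)\big)\exp\Big\{\int_0^1 w\cdot V\big(q_j(\tau w)\big)\,d\tau\Big\},
\qquad q_j(w)=w\cdot\Sigma w\pm w\cdot\Sigma\beta, \tag{4}
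$$

*for $j=1,2$. Here $\Sigma$ is a positive definite matrix, $\beta\in\mathbb R^p\setminus\{0\}$, and $\Psi:\mathbb C\to\mathbb C$ and $V:\mathbb C\to\mathbb C^p$ are entire and real on the real axis, with $\Psi(0)=1$. The slopes are then*

$$
b(u)=\frac{u\cdot\Sigma\beta}{u\cdot\Sigma u}. \tag{5}
$$

*A pair of the form (4) satisfies the joint model if and only if $V$ is constant, and in that case $\beta_1=\beta$.*

Thus the univariate slopes depend on the direction exactly as they do for normal data. They determine $\beta$, and $\Sigma$ up to a scalar. They carry no information about $V$, which is the only obstruction to the joint model.

**Remark 1.** When $V\equiv\mu$, let $G_0$ be the tilt of $G_2$ by $e^{\beta\cdot x/2}$. Its moment generating function is proportional to
$$e^{\mu\cdot w}\,\Psi(w\cdot\Sigma w-\beta\cdot\Sigma\beta/4).$$
So $G_0$ is elliptically symmetric, and $G_1,G_2$ are its tilts by $e^{\pm\beta\cdot x/2}$. Conversely, opposite tilts of a nondegenerate elliptical law with all exponential moments have the form (4) with $V$ constant. In particular, the joint model does not imply the projected one.

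### 3.2. The tail condition

**Theorem 2.** *Under (T), the projected model implies the joint model, for every $m\geq2$ and $p\ge2$.*

**Theorem 3.** *For every $p\ge2$ and $c>0$ there are distributions $G_1,G_2$ with smooth, strictly positive densities such that*

$$
\int\exp(c|x|^{3/2})\,dG_j(x)<\infty,\qquad j=1,2,
$$

*the projected model holds, and the joint model fails.*

The exponent comes from (4). The simplest nonconstant choice is $V(r)=rv$ with $v\ne0$. For $\Sigma=I$ it gives

$$
M_j(w)=\Psi(w\cdot w\pm\beta\cdot w)\exp\Big\{(v\cdot w)\Big(\frac{w\cdot w}{3}\pm\frac{\beta\cdot w}{2}\Big)\Big\}. \tag{6}
$$

The polynomial in braces is cubic, and $3/2$ is the exponent conjugate to $3$. The exponential of a cubic is never a moment generating function. The work in Theorem 3 is to find a factor $\Psi$ that restores positivity without making the tails heavier than this rate.

### 3.3. Three or more samples

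A third distribution removes the counterexamples, and also the nonnormal examples of Remark 1.

**Theorem 4.** *Assume (E), and suppose that at least three of $G_1,\dots,G_m$ are distinct. The projected model holds if and only if all the $G_j$ are normal with a common covariance matrix.*

### 3.4. Bivariate projections

Tails play no role when two linear combinations are examined at a time.

**Theorem 5.** *Suppose that, for every $2\times p$ matrix $L$ of rank two, the distributions of $LX$ under $G_1,\dots,G_m$ satisfy the bivariate version of (1). Then (1) holds. No moment condition is needed.*

## 4. Semiparametric regression

Let $m=2$ and assume (E). Write an observation as $(x,y)$, with $p-1$ covariates and one response, and put $r_j(x)=\mathrm E_j[y\mid x]$.

Under the joint model, the conditional law of $y$ among cases is the tilt of that among controls by $e^{\beta_y y}$, where $\beta_y$ is the last coordinate of $\beta$. Hence $r_1-r_2$ does not change sign, and it vanishes if $\beta_y=0$. The next result compares this with what the projected model gives, with $\beta$ now obtained from (5).

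**Proposition 1.**

*(a) Let $G_1\neq G_2$ satisfy (T) and the projected model. Then $r_j=\lambda\pm\Delta$ almost surely, where $\lambda$ is affine and $\beta_y\Delta\ge0$. If $\beta_y=0$, then $\Delta=0$.*

*(b) There is a bivariate pair satisfying (E) and the projected model, with $\beta_y=0$, for which*

$$
r_1(x)-r_2(x)=-\frac{f'(x)}{3f(x)}
$$

*with $f$ smooth, positive, even and integrable. This difference takes both signs.*

For bounded variables such as height, weight and age, correct univariate models in all directions therefore determine the ordering of the case and control regression functions. In (b) every univariate model is also correct, and together their slopes indicate that the two regression functions coincide. In fact the functions cross.

## 5. Summary

The density ratio model has the Cramér–Wold property under (T), and the words "for every $c$" in (T) cannot be replaced by any fixed $c$. Under (E), the failure for two samples is described by one vector-valued entire function, and three distinct samples must be normal. Bivariate projections suffice without moment assumptions.

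These are statements about populations, and we have not studied tests based on them. By Remark 1, a rejected univariate model would not refute the joint model. We have not classified the solutions of the projected model when (E) fails.

## Appendix

We use the following standard facts.

**(F1)** Let $\mathcal A\subset\mathbb C^2$ be the common zero set of a family of entire functions, with discrete fibres over the first coordinate. Then $\mathcal A$ consists of countably many isolated points and a closed, possibly empty, *curve part*. Through each point $(t_0,b_0)$ of the curve part passes an injective holomorphic disc $\tau\mapsto(t_0+\tau^k,b(\tau))$ contained in it, with $k\geq1$ and $b(0)=b_0$ [Chirka (1989)].

**(F2)** Holomorphic functions extend across analytic sets of codimension two. The zero set of a nonzero entire function is a union of irreducible hypersurfaces, along each of which the function has a well-defined order [Chirka (1989)].

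**(F3)** A subharmonic function on $\mathbb C$ that equals $-\infty$ at all but countably many points of a line is identically $-\infty$, since a line is not polar. A continuous function on $\mathbb C$ that is holomorphic off its zero set is entire (Radó's theorem). See Ransford (1995).

**(F4)** A characteristic function that is the exponential of a polynomial is normal (Marcinkiewicz). Independent summands of a normal variable are normal (Cramér). See Linnik and Ostrovskii (1977).

### A.1. Proof of Theorem 1

Assume the projected model. Let $X_1\sim G_1$ and $X_2\sim G_2$ be independent, and put

$$
Z=X_2-X_1,\qquad N(w)=\mathrm E e^{w\cdot Z}=M_2(w)M_1(-w),\qquad \ell(w)=-w\cdot \mathrm EZ .
$$

Write $\phi_u(s)=N(su)$. For real $u\ne0$ and $b=b(u)$, equation (3) gives

$$
\phi_u(s)=\frac{M_2(su)\,M_2((b-s)u)}{M_2(bu)}=\phi_u(b-s). \tag{7}
$$

**Lemma 1.** *We have $\ell\not\equiv0$ and $b=\ell/Q$, where $Q$ is a positive definite quadratic form.*

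*Proof.* On the real line $\phi_u''>0$, and by (7) the only zero of $\phi_u'$ is $b(u)/2$. By the implicit function theorem, $b$ is real analytic on $\mathbb R^p\setminus\{0\}$. Since $\phi_u'(0)=-\ell(u)$ and $\phi_u'(b(u))=\ell(u)$,

$$
\ell(u)=b(u)Q(u),\qquad Q(u):=\frac12\int_0^1\phi_u''(\tau b(u))\,d\tau .
$$

The function $Q$ is positive and real analytic, and $Q(\lambda u)=\lambda^2Q(u)$ for real $\lambda\ne0$. If $\ell\equiv0$, then $b\equiv0$ and $G_1=G_2$, which is excluded. It remains to show that $Q$ is a quadratic form.

Take a real plane not contained in $\ker\ell$. Choose a basis $u_0,u_1$ of it with $\ell(u_0)=1$ and $\ell(u_1)=0$, and put $u(t)=u_0+tu_1$ for $t\in\mathbb C$. Then $\phi_{u(t)}'(0)=-1$ for every $t$. Define

$$
\mathcal S=\{(t,b):\ \phi_{u(t)}(s)=\phi_{u(t)}(b-s)\text{ for all }s\},
$$

$$
\mathcal P=\Big\{(t,\omega):\ \int_0^1\phi_{u(t)}'(s+\tau\omega)\,d\tau=0\text{ for all }s\Big\}.
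$$

Neither set contains a point with second coordinate zero. The fibre of $\mathcal P$ over $t$ consists of the nonzero periods of the nonconstant entire function $\phi_{u(t)}$, so it is discrete. Two points in one fibre of $\mathcal S$ differ by a period. Thus (F1) applies to both sets.

*Step 1: only countably many real $t$ have a nonzero period.* For real $t$, the function $\phi_{u(t)}$ is bounded on vertical strips. A period with nonzero real part would make it bounded, hence constant. So a period has the form $i\eta$, and $\phi_{u(t)}(i\eta)=1$ gives $\eta\,u(t)\cdot Z\in2\pi\mathbb Z$ almost surely.

Fix two points $z_1,z_2$ in the support of $Z$ whose orthogonal projections on our plane are linearly independent. If a nonzero period exists, then $u(t)\cdot(k_1z_1+k_2z_2)=0$ for some integers $(k_1,k_2)\ne(0,0)$. Each of these countably many equations has at most one solution $t$.

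*Step 2: $\mathcal P$ is countable.* Let $\mathcal C$ be its curve part, and put

$$
\chi(t)=\max\{-\log|\omega|:\ (t,\omega)\in\mathcal C\},
$$

with $\chi(t)=-\infty$ when the fibre is empty. Since $\mathcal C$ is closed in $\mathbb C^2$ and avoids $\omega=0$, the maximum is attained and $\chi$ is upper semicontinuous.

If $\chi(t_0)>-\infty$, take a disc as in (F1) through a maximizing point. The harmonic function $-\log|\omega(\tau)|$ is at most $\chi(t_0+\tau^k)$, with equality at $\tau=0$. This gives the submean inequality at $t_0$, so $\chi$ is subharmonic. By Step 1 and (F3), $\chi\equiv-\infty$, and $\mathcal C$ is empty.

*Step 3: continuation of $1/b$.* By Step 2, only countably many fibres of $\mathcal S$ have more than one point. Two points of the curve part of $\mathcal S$ in one fibre, or a disc with $k\ge2$, would produce uncountably many such fibres. So the curve part is the graph of a zero-free holomorphic function $\tilde b$ on an open set $\Omega$.

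By (7), $\Omega\supset\mathbb R$ and $\tilde b(t)=b(u(t))$ for real $t$. The graph is closed, so $|\tilde b|\to\infty$ at every finite boundary point of $\Omega$. By Radó's theorem, $1/\tilde b$, extended by zero outside $\Omega$, is entire.

For real $t\neq0$ this entire function equals $Q(u(t))=t^2Q(u_1+u_0/t)$. The function $\tau\mapsto Q(u_1+\tau u_0)$ extends holomorphically to a disc about zero. Hence the entire function is $O(|t|^2)$, and is a polynomial of degree at most two.

Thus $Q$ is a quadratic form on every plane not contained in $\ker \ell$. With $Q(0)=0$, it satisfies the parallelogram identity for a dense set of pairs, and so for all pairs by continuity. A continuous solution of that identity is a quadratic form. ∎

Write $Q(w)=w\cdot\Sigma w$ and $\ell(w)=w\cdot\Sigma\beta$. This gives (5). Put $q=q_2=Q-\ell$.

**Lemma 2.** *Let $d\in\{0,1\}$, and let $D$ be entire on $\mathbb C^p$, with $D(0)=0$ if $d=1$. Suppose that, for every real $u\ne0$, the function $s^{-d}D(su)$ is invariant under $s\mapsto b(u)-s$. If $d=0$, then $D(w)=F(q(w))$ for an entire function $F$. If $d=1$, then $D(w)=w\cdot V(q(w))$ for an entire vector-valued function $V$.*

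*Proof.* By analytic continuation, the invariance holds for all complex $u$ with $Q(u)\ne0$, where $b=\ell/Q$. The map $s\mapsto b(u)-s$ exchanges the two roots of $q(su)=r$. Hence

$$
s^{-d}D(su)=F_u(q(su)),\qquad F_u(r)=\sum_{k\ge0}c_k(u)r^k .
$$

As a symmetric function of the two roots, $F_u(r)$ is holomorphic on $\{Q\ne0\}\times\mathbb C$. Each $c_k$ is homogeneous of degree $d$.

Where $\ell(u)\ne0$, the equation $q(su)=r$ can be solved holomorphically for $s$ near $(s,r)=(0,0)$. So each $c_k$ extends holomorphically to $\{\ell\ne0\}$. The remaining set $\{Q=\ell=0\}$ has codimension two, and (F2) shows that $c_k$ is entire.

An entire homogeneous function is constant if $d=0$ and linear if $d=1$. In the first case $F_u$ does not depend on $u$. In the second, take $V=(F_{e_1},\dots,F_{e_p})$, where $e_1,\dots,e_p$ is the standard basis. ∎

**Necessity of (4).** By (7) and Lemma 2, $N=F(q)$ with $F(0)=1$. Write

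$$
q(w)=(w-\beta/2)\cdot\Sigma(w-\beta/2)+r_0 .
$$

Then $F(r_0)=N(\beta/2)>0$. For $r\ne r_0$, the complex quadric $\{q=r\}$ is smooth and irreducible, because $p\ge2$.

Every zero of $M_2$ lies on a quadric $\{q=r\}$ with $F(r)=0$. Choose an entire function $\Psi_0$ whose order at each such $r$ is the order of $M_2$ along that quadric, and which has no other zeros. By (F2), $M_2/\Psi_0(q)$ is entire and zero-free.

Substitution in (7) shows that $F$ and $\Psi_0^2$ have the same zeros, with multiplicity. Consequently $F=\Psi^2$ for an entire $\Psi$ with $\Psi(0)=1$, and

$$
M_2(w)=\Psi(q(w))e^{H(w)},\qquad M_1(-w)=\Psi(q(w))e^{-H(w)}, \tag{8}
$$

where $H$ is entire and $H(0)=0$. Both $\Psi$ and $H$ have real Taylor coefficients.

By (7), $H(su)+H((b-s)u)$ does not depend on $s$. Hence $u\cdot\nabla H(su)$ is invariant under $s\mapsto b-s$. Lemma 2 with $d=1$ gives

$$
w\cdot\nabla H(w)=w\cdot V(q(w)), \tag{9}
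$$

with $V$ real on the real axis. Integrating along rays and using (8), we obtain (4).

**Sufficiency of (4).** Define $b=b(u)$ by (5). Then $q_2((s+b)u)=q_1(su)$ and $q_2(bu)=0$. Along a line, (4) reads

$$
M_j(su)=\Psi(q_j(su))\exp\int_0^s u\cdot V(q_j(\tau u))\,d\tau .
$$

A shift of the integration variable gives (3).

**The joint model.** If $V\equiv\mu$, then $M_2(w+\beta)=e^{\mu\cdot\beta}M_1(w)$, which is (1) with $\beta_1=\beta$.

Conversely, suppose that (1) and (4) hold. Then $N$ is symmetric about both $\beta_1/2$ and $\beta/2$. It is strictly convex on $\mathbb R^p$, so $\beta_1=\beta$. Now $M_1(-w)=M_2(\beta-w)/M_2(\beta)$, and (8) shows that $H(w)+H(\beta-w)$ is constant. Thus $\nabla H(w)=\nabla H(\beta-w)$.

Applying (9) at $w$ and at $\beta-w$, we find that $\nabla H(w)-V(q(w))$ is orthogonal to $w$ and to $\beta$. On any real plane $\Pi$ containing $\beta$, the form $V(q)\cdot dw$ therefore equals $dH$. Taking the exterior derivative,

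$$
dq\wedge\big(V'(q)\cdot dw\big)=0\quad\text{on }\Pi .
$$

Along the ellipse $\Pi\cap\{q=r\}$, $r>r_0$, the second factor is constant while $dq$ takes every direction. So $V'(r)$ is orthogonal to $\Pi$. These planes cover $\mathbb R^p$, and $V$ is constant. ∎

### A.2. Proof of Theorem 2

It suffices to treat $m=2$ with $G_1\ne G_2$. The inequality

$$
|w||x|\le c|x|^{3/2}+\frac{4|w|^3}{27c^2}
$$

and (T) give $\log^+|M_2(w)|=o(|w|^3)$ as $|w|\to\infty$.

Fix a real $u\ne0$. By (3), both $M_2(su)$ and $M_1(-su)$ are entire functions $h(s)$ with $h(0)=1$ and $\log^+|h(s)|=o(|s|^3)$. Jensen's formula shows that the mean of $\log|h|$ on $|s|=R$ is nonnegative. Hence the mean of $\big|\log|h|\big|$ there is $o(R^3)$.

By (8), the ratio of the two functions is $e^{2H(su)}$. So the mean of $|\operatorname{Re}H(su)|$ on $|s|=R$ is $o(R^3)$. For $k\ge1$, the $k$th Taylor coefficient of $H(su)$ is bounded in modulus by $2R^{-k}$ times this mean. Thus $H(su)$ is a polynomial of degree at most two in $s$.

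Its derivative $u\cdot V(q(su))$ has degree at most one and is invariant under $s\mapsto b(u)-s$, so it is constant. Since $u$ is arbitrary, $V$ is constant, and Theorem 1 gives (1). ∎

### A.3. Proof of Theorem 3

We use the following properties of the Airy function [Olver et al. (2010), Chapter 9]. It is entire and real on the real axis, its zeros lie in $(-\infty,-2)$, and $|\mathrm{Ai}(\zeta)|\le\exp\{C(1+|\zeta|)^{3/2}\}$. For each $\epsilon>0$,

$$
\mathrm{Ai}(\zeta)\sim\frac{\exp(-\frac23\zeta^{3/2})}{2\sqrt\pi\,\zeta^{1/4}}
\qquad\text{as }\zeta\to\infty,\text{ uniformly in }|\arg\zeta|\le\pi-\epsilon. \tag{10}
$$

Define

$$
A(s)=\mathrm{Ai}(e^{5\pi i/6}s)\,\mathrm{Ai}(e^{-5\pi i/6}s),\qquad
B(s)=\mathrm{Ai}(e^{2\pi i/3}s)\,\mathrm{Ai}(e^{-2\pi i/3}s).
$$

Both are positive on the real axis. From the same chapter,

$$
B(s)=\frac{\mathrm{Ai}(s)^2+\mathrm{Bi}(s)^2}{4}
=\frac1{4\pi^{3/2}}\int_0^\infty t^{-1/2}e^{st-t^3/12}\,dt. \tag{11}
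$$

In the next lemma $A$ supplies decay in imaginary directions, and a high power of $B$ supplies positivity.

**Lemma 3.** *Let $P$ be a real polynomial of degree at most three in $p$ variables. For all sufficiently large integers $n$,*

$$
L(z):=A(z\cdot z)\,B(z\cdot z)^n\,e^{P(z)}=\int e^{z\cdot x}f(x)\,dx,\qquad z\in\mathbb C^p,
$$

*for a smooth function $f$ with $0<f(x)\le C_n\exp(-c_n|x|^{3/2})$, where $c_n>0$.*

*Proof.* For $\theta\in\mathbb R^p$ put $\rho=(1+|\theta|^2)^{1/2}$. Positive constants $c,C$ may change from line to line, but do not depend on $n$, $\theta$ or $\xi$.

*Step 1: local bounds.* If $|z-\theta|\le2\eta\rho$ with $\eta<1$, then $|z\cdot z-|\theta|^2|\le8\eta\rho^2$. For a small fixed $\eta$, the number $z\cdot z$ thus lies in

$$
\{|s|\le1\}\cup\{|\arg s|\le\pi/12\}.
$$

On this star-shaped set $A$ and $B$ have no zeros, and by (10) their logarithms are $O((1+|s|)^{3/2})$. Put

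$$
k_A(z)=\log A(z\cdot z)+P(z),\qquad k_B(z)=\log B(z\cdot z),
$$

with the branches that are real for real $z$. By Cauchy's estimates, for $0\le j\le3$ their derivatives of order $j$ are bounded by $C\rho^{3-j}$ on $|z-\theta|\le\eta\rho$.

*Step 2: a global bound for $B$.* From now on $z=\theta+i\xi$ with $\xi\in\mathbb R^p$. By (11), $|B(z\cdot z)|\le B(|\theta|^2-|\xi|^2)$, and $\log B$ is convex with positive derivative on $\mathbb R$.

By (10), $\log B(s)\sim\frac43s^{3/2}$ as $s\to+\infty$. Hence $(\log B)'(s)\ge c\sqrt{1+s}$ for $s\ge-1$. Integrating over the interval of length $\min(|\xi|^2,\rho^2/2)$ that ends at $|\theta|^2$ gives

$$
|B(z\cdot z)|\le\exp\{k_B(\theta)-c\rho\min(|\xi|^2,\rho^2)\}. \tag{12}
$$

Letting $\xi\to0$ shows that $\nabla^2k_B(\theta)\ge c\rho I$.

*Step 3: a global bound for $Ae^P$.* Suppose $|\xi|\ge C_0\rho$, with $C_0$ a large constant. Then $-z\cdot z$ has modulus at least $|\xi|^2/2$ and argument in $[-\pi/12,\pi/12]$. The two Airy functions in $A(z\cdot z)$ are thus evaluated in $|\arg\zeta|\le\pi/4$, and (10) gives $|A(z\cdot z)|\le Ce^{-c|\xi|^3}$. If instead $|\xi|\le C_0\rho$, then $|A(z\cdot z)|\le e^{C\rho^3}$.

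Since $P$ is real and has degree at most three,

$$
\operatorname{Re}P(z)=P(\theta)-\tfrac12\xi\cdot\nabla^2P(\theta)\xi\le C_\epsilon\rho^3+\epsilon|\xi|^3
$$

for any $\epsilon>0$. Together with $|k_A(\theta)|\le C\rho^3$, these estimates give, for all $\theta$ and $\xi$,

$$
|A(z\cdot z)e^{P(z)}|\le\exp\{k_A(\theta)+C\rho^3-c|\xi|^3\}. \tag{13}
$$

*Step 4: inversion and tails.* Define

$$
f(x)=(2\pi)^{-p}\int L(\theta+i\xi)\,e^{-(\theta+i\xi)\cdot x}\,d\xi .
$$

By (12), (13) and Cauchy's theorem, the integral converges and does not depend on $\theta$. It defines a smooth real function with $|f(x)|\le\exp(Cn\rho^3-\theta\cdot x)$.

Taking $\theta=\epsilon_n|x|^{-1/2}x$ with $\epsilon_n$ small gives the stated bound for $|f|$. Fourier inversion shows that $L$ is the Laplace transform of $f$.

*Step 5: positivity.* Let $k=k_A+nk_B$. For large $n$, Steps 1 and 2 give

$$
cI\le\Gamma_\theta:=\frac{\nabla^2k(\theta)}{n\rho}\le CI\qquad\text{for all }\theta .
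$$

Thus $k$ is strongly convex on $\mathbb R^p$, and each $x$ equals $\nabla k(\theta)$ for some $\theta$. With this choice, $f(x)$ is a positive multiple of the real number

$$
J=(n\rho)^{p/2}\int\frac{L(\theta+i\xi)}{L(\theta)}\,e^{-i\xi\cdot x}\,d\xi .
$$

For $|\xi|\le\eta\rho$, Taylor's formula writes the integrand as

$$
\exp\{-\tfrac12n\rho\,\xi\cdot\Gamma_\theta\xi+R(\xi)\},\qquad |R(\xi)|\le Cn|\xi|^3 .
$$

Decrease $\eta$, independently of $n$ and $\theta$, so that $|R(\xi)|\le\frac14n\rho\,\xi\cdot\Gamma_\theta\xi$ on this ball. With $y=(n\rho)^{1/2}\xi$ we also have $|R|\le Cn^{-1/2}|y|^3$. Since $|e^R-1|\le|R|e^{|R|}$, the ball contributes to $J$ the amount

$$
\int_{|y|\le\eta\sqrt{n\rho^3}}e^{-y\cdot\Gamma_\theta y/2}\,dy+O(n^{-1/2}),
$$

uniformly in $\theta$. The integral is bounded below by a positive constant.

By (12) and (13), the region $|\xi|>\eta\rho$ contributes at most

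$$
C(n\rho)^{p/2}\exp\{(C-c\eta^2n)\rho^3\}
$$

in modulus. This tends to zero as $n\to\infty$, uniformly in $\rho\ge1$. So for all large $n$ we have $J>0$ for every $x$. ∎

To prove the theorem, fix nonzero real vectors $\beta$ and $v$, and let $a=\beta/2$. Define $M_1,M_2$ by (6), with

$$
\Psi(r)=\frac{A(r+|a|^2)\,B(r+|a|^2)^n}{A(|a|^2)\,B(|a|^2)^n}.
$$

In the variable $z=w\pm a$, each $M_j$ is a positive multiple of a function $L$ as in Lemma 3. Choose $n$ large enough for both cubics.

Then $M_j$ is the Laplace transform of a positive multiple of $e^{\pm a\cdot x}f_j(x)$, with $f_j$ given by the lemma. This function is a probability density because $M_j(0)=1$. It is smooth, positive and $O(\exp(-c_0|x|^{3/2}))$ for some $c_0>0$.

By Theorem 1 with $V(r)=rv$, the projected model holds and the joint model fails. Multiplying both random vectors by the same small constant preserves these conclusions and makes $c_0$ larger than the prescribed $c$. ∎

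### A.4. Proof of Theorem 4

Normal distributions with a common covariance matrix satisfy (2). For the converse, let $G_1,G_2,G_3$ be distinct, and apply Theorem 1 to each pair. The slopes $b_{ij}=\ell_{ij}/Q_{ij}$ satisfy

$$b_{12}+b_{23}+b_{31}=0.$$

Each $Q_{ij}$ is irreducible over $\mathbb R$ and does not divide $\ell_{ij}$. Clearing denominators shows that each is proportional to one of the other two, so all three are proportional. After a linear change of variables we may take $\Sigma=I$ for all three pairs. The associated vectors $\beta_{12},\beta_{23},\beta_{31}$ are nonzero and sum to zero.

By Section A.1, the zero set of $M_1$ is a union of irreducible quadrics $\{w\cdot w+\beta_{12}\cdot w=r\}$. It is also a union of irreducible quadrics $\{w\cdot w+\beta_{13}\cdot w=\tilde r\}$. As $\beta_{12}\ne\beta_{13}$, no quadric belongs to both families. So $M_1$ has no zeros, and neither have $M_2$ and $M_3$.

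Put $K_j=\log M_j$. By (4),

$$
K_i(w)+K_j(-w)=F_{ij}(w\cdot w+\beta_{ij}\cdot w)
$$

with $F_{ij}$ entire. The sum of the left sides over the pairs $12,23,31$ is even in $w$. Index these pairs by $k=1,2,3$, and denote their vectors by $\gamma_k$. Then

$$
\sum_{k=1}^3\big\{F_k(w\cdot w+\gamma_k\cdot w)-F_k(w\cdot w-\gamma_k\cdot w)\big\}=0. \tag{14}
$$

We show that at least one $F_k$ is a polynomial.

*The collinear case.* Let $\gamma_k=c_ke$ with $|e|=1$. Since the $c_k$ are nonzero and sum to zero, one of them, say $c_3$, has strictly the largest modulus. The pair $(r,y)=(w\cdot w,e\cdot w)$ ranges over $\mathbb C^2$. Applying $\partial_r^{5-j}\partial_y^j$ to (14) at $y=0$ gives

$$
\sum_kc_k^jF_k^{(5)}=0,\qquad j=1,3,5.
$$

Combine these equations using the coefficients of the polynomial $t(t^2-c_1^2)(t^2-c_2^2)$. The result is $F_3^{(5)}=0$.

*The noncollinear case.* Let $e_1,e_2$ be an orthonormal basis of the plane spanned by the $\gamma_k$, and let $w_0$ be a real point of that plane. On the complex line $w=w_0+s(e_1+ie_2)$, the six arguments in (14) are affine in $s$. Their slopes have moduli $|2w_0\pm\gamma_k|$.

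The points $\pm\gamma_k$ are the vertices of a nonsingular linear image of a regular hexagon. For each $k$, we can therefore take $w_0$ far out in a direction for which $|2w_0+\gamma_k|$ strictly exceeds the other five moduli. Then (14) expresses $F_k(r)$ as a signed sum of five terms $F_l(\lambda r+\kappa)$, each with $|\lambda|<1$.

Let $S(R)=\max_k\max_{|r|\le R}|F_k(r)|$. It follows that $S(R)\le5S(\vartheta R)$ for some $\vartheta<1$ and all large $R$. So $S$ grows at most polynomially, and the $F_k$ are polynomials.

In either case, for some pair $i\ne j$ and independent $X_i\sim G_i$, $X_j\sim G_j$, the moment generating function of $X_i-X_j$ is the exponential of a polynomial. By (F4), $u\cdot X_i$ is normal for every $u$. By (2), all the $G_l^u$ are then normal with the same variance. Hence all the $G_l$ are normal with a common covariance matrix. ∎

### A.5. Proof of Theorem 5

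It suffices to take $m=2$. Define $Z$ and $N$ as in Section A.1, now for real arguments and with values in $(0,\infty]$. The function $N$ is lower semicontinuous, and strictly convex where it is finite.

For $u\ne0$, the laws $G_1^u$ and $G_2^u$ are equivalent and nondegenerate, so $\Pr(u\cdot Z>0)>0$. By Fatou's lemma and compactness of the unit sphere, $N(w)\to\infty$ as $|w|\to\infty$. Since $N(0)=1$, there is a unique global minimizer, which we call $\beta/2$.

For a plane $\Pi$ through the origin, let $b_\Pi\in\Pi$ be the slope of the bivariate model. Then $M_2(b_\Pi)<\infty$ and

$$
N(w)=\frac{M_2(w)\,M_2(b_\Pi-w)}{M_2(b_\Pi)},\qquad w\in\Pi .
$$

By symmetry and strict convexity, $b_\Pi/2$ is the unique minimizer of $N$ on $\Pi$. Hence $b_\Pi=\beta$ whenever $\beta\in\Pi$.

Every $\xi\in\mathbb R^p$ lies in such a plane, so

$$
\int e^{i\xi\cdot x}\,dG_1(x)=\frac1{M_2(\beta)}\int e^{i\xi\cdot x}e^{\beta\cdot x}\,dG_2(x)\qquad\text{for all }\xi .
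$$

Uniqueness of characteristic functions gives (1). ∎

### A.6. Proof of Proposition 1

(a) By Theorems 1 and 2 and Remark 1, $G_1$ and $G_2$ are opposite tilts of an elliptical law $G_0$ with centre $\mu$ and matrix $\Sigma$. Put

$$
\lambda(x)=\mu_y+\Sigma_{yx}\Sigma_{xx}^{-1}(x-\mu_x),\qquad \varepsilon=y-\lambda(x).
$$

Under $G_0$, the conditional law of $\varepsilon$ given $x$ is symmetric. Under $G_j$ it is tilted by $e^{\pm\beta_y\varepsilon/2}$. Therefore $r_j=\lambda\pm\Delta$, where

$$
\Delta(x)=\frac{\mathrm E_0[\varepsilon\sinh(\beta_y\varepsilon/2)\mid x]}{\mathrm E_0[\cosh(\beta_y\varepsilon/2)\mid x]} .
$$

This function has the stated properties.

(b) Take the pair constructed in Section A.3, before rescaling, with $p=2$, $\beta=(1,0)$ and $v=(0,1)$. Put $\sigma=s\pm\frac12$ and $\Phi(\sigma)=\Psi(\sigma^2-\frac14)$.

By (6), $M_j(s,0)=\Phi(\sigma)$. So the covariate densities are $e^{\pm x/2}f(x)$, where $f$ is positive, even and integrable, with Laplace transform $\Phi$. Since $\Phi$ decreases rapidly along the imaginary axis, $f$ is smooth.

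Differentiating (6) in its second argument gives

$$
\int e^{\sigma x}r_j(x)f(x)\,dx
=\Big(\frac{s^2}3\pm\frac s2\Big)\Phi(\sigma)
=\Big(\frac{\sigma^2}3\pm\frac\sigma6-\frac16\Big)\Phi(\sigma).
$$

By Fourier inversion, $r_jf=f''/3\mp f'/6-f/6$. Subtraction gives the formula. The function $f'/f$ is odd and not identically zero, so it takes both signs. ∎

## References

Aitchison, P. W., Petty, C. M. and Rogers, C. A. (1971). A convex body with a false centre is an ellipsoid. *Mathematika* **18** 50–59.

Barndorff-Nielsen, O. E. and Koudou, A. E. (1995). Cuts in natural exponential families. *Theory Probab. Appl.* **40** 220–229.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer, Dordrecht.

Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *J. London Math. Soc.* **11** 290–294.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20** 201–209.

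Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25** 631–650.

Dwass, M. and Teicher, H. (1957). On infinitely divisible random vectors. *Ann. Math. Statist.* **28** 461–470.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

Fokianos, K., Kedem, B., Qin, J. and Short, D. A. (2001). A semiparametric approach to the one-way layout. *Technometrics* **43** 56–65.

Kedem, B., Kim, E., Voulgaraki, A. and Graubard, B. I. (2009). Two-dimensional semiparametric density ratio modeling of testicular germ cell data. *Stat. Med.* **28** 2147–2159.

Larman, D. G. (1974). A note on the false centre problem. *Mathematika* **21** 216–227.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. Amer. Math. Soc., Providence, RI.

Marcus, D. J. (1983). Non-stable laws with all projections stable. *Z. Wahrsch. Verw. Gebiete* **64** 139–156.

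Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66** 403–411.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84** 609–618.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

Reyero Lobo, A., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.

Rogers, C. A. (1965). Sections and projections of convex bodies. *Portugal. Math.* **24** 99–103.

Voulgaraki, A., Kedem, B. and Graubard, B. I. (2012). Semiparametric regression in testicular germ cell data. *Ann. Appl. Stat.* **6** 1185–1208.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* **90** 765–775.
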